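\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of a corrected error bound\\ for quadrature-based features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the uniform error bound of Munkhoeva, Kapushev, Burnaev and Oseledets for kernel approximation by spherical-radial quadrature. The bound is false with its printed constants, so it cannot be proved verbatim. We give a short, self-contained proof of the same inequality, in the same generality, with two numerical constants changed. The proof uses the fact that the integrand sees only a plane, together with one identity for the regular simplex. Separate counterexamples show that both constants have to change. We do not determine their best values.
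\end{abstract}

\section{Introduction}
Random features \cite{rr} make kernel methods affordable on large datasets by replacing a kernel with a finite sum. The kernels studied here are Gaussian averages,
\begin{equation}\label{eq:kernel}
k(\bx,\by)=\E_{p(\bw)}f_{\bx\by}(\bw),\qquad
p=\mathcal N(0,\sigma_p^2\mathbf I),\qquad
f_{\bx\by}(\bw)=\phi(\bw^\top\bx)^\top\phi(\bw^\top\by),
\end{equation}
where $\bx,\by\in\R^d$ and $\phi$ is scalar or vector valued. The choice $\phi=(\cos,\sin)$ gives the Gaussian kernel.

Munkhoeva et al.\ \cite{mkbo} estimate \eqref{eq:kernel} with the stochastic quadrature of Genz and Monahan \cite{gm}. Their main theorem \cite[Proposition 3.1]{mkbo} bounds the error uniformly on a compact set. The only proof we know of is theirs. It consists of a variance computation, an exchange of gradient and expectation, a gradient estimate at a random maximizer, Hoeffding's inequality and an optimized covering. It also has gaps. The nodes of a rule are treated as independent, although they share one rotation. The range used in Hoeffding's inequality omits a factor $d$, and the bound used for the covering number can be less than one.

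Our contributions are as follows.
\begin{itemize}
\item We prove the bound with two constants changed (Proposition~\ref{prop:main}). The variance computation, the exchange argument and the random maximizer are not needed. The simplex identity \eqref{eq:frame} controls the range of a rule, its Lipschitz constant and the dependence among its nodes. The one added ingredient is a known moment inequality, which we prove in full.
\item We show that neither printed constant can be kept, whatever value is given to the other (Proposition~\ref{prop:false}). The proof of the bound does not use this part.
\end{itemize}

\section{Quadrature Rules and Random Features}
\subsection{Spherical-radial rules of degree $(3,3)$}
Let $\bv_1,\dots,\bv_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere, and put $c=d/(d+1)$. Draw a Haar orthogonal matrix $\bQ$ and radii $\rho_1,\dots,\rho_{d+1}\sim\chi(d+2)$, all independent. With directions $\bu_j=\bQ\bv_j$ and nodes $\bw_j=\sigma_p\rho_j\bu_j$, the rule analyzed in \cite{mkbo} is
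\begin{equation}\label{eq:rule}
SR(f)=f(\mathbf 0)+c\sum_{j=1}^{d+1}\frac{f(\bw_j)+f(-\bw_j)-2f(\mathbf 0)}{2\rho_j^2}.
\end{equation}
The estimate $\hat k(\bx,\by)$ is the average of $n$ independent rules applied to $f_{\bx\by}$. We write $\bu_{ij},\rho_{ij},\bw_{ij}$ for the data of the $i$-th rule. The number of features $D$ appears in \cite{mkbo} both as $2n(d+1)+1$ and as $n(2d+3)$. We cover both, since we use only that
\[
2n(d+1)\le D\le 2n(d+2).
\]
Like the analysis in \cite{mkbo}, ours does not treat butterfly matrices or resampled radii.

\subsection{Two identities}
Since $\sum_j\bv_j=\mathbf 0$ and $\bv_i^\top\bv_j=-1/d$ for $i\ne j$, the matrix $c\sum_j\bv_j\bv_j^\top$ fixes every $\bv_i$. Therefore
\begin{equation}\label{eq:frame}
c\sum_{j=1}^{d+1}\bu_j\bu_j^\top=\mathbf I .
\end{equation}
Each $\bu_j$ is uniform on the sphere, and $d/\rho^2$ times the $\chi(d+2)$ density is the $\chi(d)$ density. So for bounded $f$,
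\begin{equation}\label{eq:radial}
\E\big[d\,\rho_j^{-2}f(\bw_j)\big]=\E_{p(\bw)}f(\bw).
\end{equation}
In particular $\E\rho_j^{-2}=1/d$ and $\E\hat k=k$.

\section{Error bounds}
\begin{proposition}\label{prop:main}
Let $\mathcal X\subset\R^d$ be compact with diameter $l$, and let $\kappa,\mu,M>0$. Assume that for all $\bx,\by\in\mathcal X$, $\bw\in\R^d$, $\rho\ge0$ and unit vectors $\bz$,
\[
\|\phi(\bw^\top\bx)\|\le\kappa,\qquad
\|\phi'(\bw^\top\bx)\|\le\mu,\qquad
|1-f_{\bx\by}(\sigma_p\rho\bz)|\le M\rho^2 .
\]
Then for every $\varepsilon>0$, with $a=1/4$ and $C=384$,
\begin{equation}\label{eq:main}
\PP\Big(\sup_{\bx,\by\in\mathcal X}|\hat k(\bx,\by)-k(\bx,\by)|\ge\varepsilon\Big)
\le\beta_d\Big(\frac{\sigma_pl\kappa\mu}{\varepsilon}+a\Big)^{\frac{2d}{d+1}}
\exp\Big(-\frac{D\varepsilon^2}{CM^2(d+1)}\Big),
\end{equation}
where
\[
\beta_d=\Big(d^{\frac{-d}{d+1}}+d^{\frac1{d+1}}\Big)2^{\frac{6d+1}{d+1}}\Big(\frac d{d+1}\Big)^{\frac d{d+1}}
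=\big(2(d+1)\,64^d\big)^{\frac1{d+1}} .
\]
Hence the uniform error is below $\varepsilon$ with probability at least $1-\delta$ once
\[
D\ge\frac{CM^2(d+1)}{\varepsilon^2}
\Big[\frac{2d}{d+1}\log\Big(\frac{\sigma_pl\kappa\mu}{\varepsilon}+a\Big)+\log\frac{\beta_d}{\delta}\Big].
\]
\end{proposition}
The proof is in Appendix~\ref{app:main}.

The rule in \cite{mkbo} is written for $\sigma_p=1$, and the third assumption is printed there with $f_{\bx\by}(\rho\bz)$. If that form is kept for $\sigma_p\ne1$, then $M$ becomes $\sigma_p^2M$ in \eqref{eq:main}. This normalization is forced. Passing from $(\sigma_p,\mathcal X)$ to $(t\sigma_p,\mathcal X/t)$ preserves the error and $\sigma_pl$, but divides the unnormalized $M$ by $t^2$.

The statement printed in \cite{mkbo} is \eqref{eq:main} with $a=0$ and $C=8$. Both values are too small.

\begin{proposition}\label{prop:false}
Fix $d$, $a\ge0$ and $C>0$. Suppose that \eqref{eq:main} holds for all $n$ and $\varepsilon$ whenever the assumptions of Proposition~\ref{prop:main} do. Then
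\[
a>0\qquad\text{and}\qquad C\ge\frac{12(d-1)}{d+2}.
\]
In particular, $C=8$ fails in every dimension $d\ge8$, for every $a$.
\end{proposition}
The proof is in Appendix~\ref{app:false}.

Thus the best dimension-free $C$ lies between $12$ and $384$, and we do not close this gap. We recover the order of the feature count claimed in \cite{mkbo}, but not the claimed advantage in constants over random Fourier features. Our counterexamples do not use the Gaussian kernel, and we leave open whether the printed constants hold for that particular kernel. Proposition~\ref{prop:main} applies to it with $\kappa=\mu=1$ and $M=\sigma_p^2l^2/2$. Letting $\rho\to0$ shows that this $M$ is the least admissible one, so the value $M=1/2$ used in \cite{mkbo} requires $\sigma_pl\le1$.

\section{Related work}
Uniform bounds for random features usually combine a tail bound on a net with Markov's inequality for a Lipschitz constant. This scheme is due to Rahimi and Recht \cite{rr}, and Sutherland and Schneider \cite{ss} sharpened it. Both \cite{mkbo} and our proof follow it. Liu et al.\ \cite{liu} place spherical-radial rules in a wider family of quadratures.

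Dependent nodes need a substitute for Hoeffding's inequality. Lin et al.\ \cite{lin} use negative dependence to obtain uniform bounds for orthogonal nodes. Their integrands depend on a single projection and are split into monotone parts. Ours depend on two projections, and our directions form a simplex.

Our substitute, inequality \eqref{eq:bl}, is not new. Once the radii are integrated out, it is a case of the Brascamp--Lieb inequality on the rotation group due to Barthe, Cordero-Erausquin, Ledoux and Maurey \cite[Proposition 9]{bclm}. We specialize their heat flow proof, which goes back to Carlen, Lieb and Loss \cite{cll}.

The closest work in method is by Mahabadi, Silwal and Wagner \cite{msw}. They use Gaussian and spherical Brascamp--Lieb inequalities in place of independence to get Chernoff bounds for Fastfood features at a fixed pair of points. For the rule \eqref{eq:rule} one must also absorb weights that are $d$ times larger than those of an average. The projection estimate \eqref{eq:plane} does this.

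\section{Conclusion}
The error bound for quadrature-based features holds in its original generality after two necessary changes of constants. Its proof reduces to a Chernoff bound and a net, with the simplex identity doing the work of independence. The best constant in the exponent remains unknown.

\newpage
\appendix
\section*{Appendix}
Throughout, $g=\hat k-k$. Replacing $\mathcal X$ by $\sigma_p\mathcal X$, we take $\sigma_p=1$.

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\subsection{Exponential moments of the degree $(3,3)$ rule}
We first show that every bounded continuous $F$ on $\R^d\setminus\{\mathbf 0\}$ satisfies
\begin{equation}\label{eq:bl}
\E\exp\Big(\frac c2\sum_{j=1}^{d+1}F(\bw_j)\Big)\le\big(\E e^{F(\bw_1)}\big)^{d/2}.
\end{equation}
For $d=1$ this is H\"older's inequality, so let $d\ge2$. Let $e^{F_t}$ solve the heat equation on the unit sphere, starting from $e^{F_0(\bz)}=\E e^{F(\rho_1\bz)}$, and put
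\[
H_t(\bQ)=\frac c2\sum_jF_t(\bu_j),\qquad
\Gamma_t(\bQ)=\frac c2\sum_j\|\nabla F_t(\bu_j)\|^2 .
\]
The radii are independent and $c/2\le1$, so by Jensen's inequality the left side of \eqref{eq:bl} is at most $\E e^{H_0}$. As $t\to\infty$, $e^{F_t}$ tends uniformly to its mean, so $\E e^{H_t}$ tends to the right side. It remains to check that $\E e^{H_t}$ is nondecreasing.

For a skew-symmetric matrix $\bA$, let $\partial_\bA$ be the derivative along left multiplication by $e^{s\bA}$, on the sphere or on the orthogonal group. Use the norm $|\bA|^2=\frac12\tr\bA^\top\bA$. By Cauchy--Schwarz and \eqref{eq:frame},
\[
(\partial_\bA H_t)^2=\Big(\frac c2\sum_j\nabla F_t(\bu_j)^\top\bA\bu_j\Big)^2
\le\Gamma_t\cdot\frac c2\sum_j\|\bA\bu_j\|^2=\Gamma_t\,|\bA|^2 .
\]
Since $\partial_\bA H_t$ is linear in $\bA$, this says that $\sum_\bA(\partial_\bA H_t)^2\le\Gamma_t$, the sum running over an orthonormal basis. On the sphere, $\Delta=\sum_\bA\partial_\bA^2$ is the Laplacian. Thus $\partial_tF_t=\Delta F_t+\|\nabla F_t\|^2$, and hence $\partial_tH_t=\Delta H_t+\Gamma_t$. Integration by parts against Haar measure gives, for $t>0$,
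\[
\frac{\mathrm d}{\mathrm dt}\E e^{H_t}
=\E\Big[e^{H_t}\Big(\Gamma_t-\sum_\bA(\partial_\bA H_t)^2\Big)\Big]\ge0 .
\]
This proves \eqref{eq:bl}.

\subsection{Error probability}
If $\mathcal X=\{\mathbf 0\}$ then $g=0$. Otherwise $\bw^\top\bx$ takes every real value, so $\phi$ is bounded by $\kappa$ and $\mu$-Lipschitz on all of $\R$. The third assumption gives $f_{\bx\by}(\mathbf 0)=1$.

\subsubsection{Lipschitz constant}
Let $S=(\frac cn\sum_{i,j}\rho_{ij}^{-2})^{1/2}$, so that $\E S^2=1$ by \eqref{eq:radial}. By Cauchy--Schwarz and \eqref{eq:frame},
\[
|\hat k(\bx,\by)-\hat k(\bx',\by)|
\le\kappa\mu\,\frac cn\sum_{i,j}\frac{|\bu_{ij}^\top(\bx-\bx')|}{\rho_{ij}}
\le\kappa\mu S\,\|\bx-\bx'\| .
\]
Taking expectations gives the same bound for $k$, with $1$ in place of $S$. So the symmetric function $g$ is $\kappa\mu(1+S)$-Lipschitz in each argument.

\subsubsection{Anchor points}
Fix $\bx,\by\in\mathcal X$ and write $f=f_{\bx\by}$. Then $SR(f)=1+c\sum_jY(\bw_j)$, where
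\[
Y(\bw)=\frac{f(\bw)+f(-\bw)-2}{2\|\bw\|^2}.
\]
Let $\bP$ be the orthogonal projection onto the span of $\bx$ and $\by$. Since $f(\bw)=f(\bP\bw)$, we may apply the third assumption at $\pm\bP\bw_j$, which gives
\begin{equation}\label{eq:plane}
|Y(\bw_j)|\le M\|\bP\bu_j\|^2 .
\end{equation}
By \eqref{eq:frame}, $|SR(f)-1|\le M\tr\bP\le2M$. So $|g|\le4M$ on $\mathcal X^2$, and we may assume that $\theta:=\varepsilon/(12M)\le1/3$.

A standard Gaussian vector $\boldsymbol\gamma$ has independent length and direction, and $\bP$ has rank at most two. Hence for $m\ge1$,
\[
\E\|\bP\bu_1\|^{2m}=\frac{\E\|\bP\boldsymbol\gamma\|^{2m}}{\E\|\boldsymbol\gamma\|^{2m}}
\le\frac{2^m\,m!}{d\,(d+2)^{m-1}} .
\]
Put $\lambda=(d+2)\theta/(2M)$ and $Y_1=Y(\bw_1)$. Using $\log t\le t-1$ and \eqref{eq:plane},
\[
\log\E e^{\pm\lambda(Y_1-\E Y_1)}
\le\sum_{m\ge2}\frac{\lambda^m\E|Y_1|^m}{m!}
\le\frac{d+2}{d}\sum_{m\ge2}\theta^m
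\le\frac{3(d+2)}{2d}\,\theta^2 .
\]
Apply \eqref{eq:bl} with $F=\pm\lambda(Y-\E Y_1)$ to each of the $n$ independent rules. This gives
$\E e^{\pm n\lambda g(\bx,\by)/2}\le e^{3n(d+2)\theta^2/4}$.
Since $n\lambda\varepsilon/4=3n(d+2)\theta^2/2$ and $D\le2n(d+2)$, Markov's inequality yields
\begin{equation}\label{eq:point}
\PP\big(|g(\bx,\by)|\ge\varepsilon/2\big)\le2e^{-3n(d+2)\theta^2/4}\le2e^{-\nu},
\qquad \nu=\frac{D\varepsilon^2}{384M^2}.
\end{equation}

\subsubsection{Choosing $r$}
Let $\Lambda=l\kappa\mu/\varepsilon+1/4$ and let $B$ be the right side of \eqref{eq:main}, so that
$B^{d+1}=2(d+1)(8\Lambda)^{2d}e^{-\nu}$. We may assume $B<1$. Put
\[
s=(cB)^{-1/2}>1,\qquad r=\frac{\varepsilon}{4\kappa\mu(1+s)} .
\]
Take a maximal $r$-separated subset of $\mathcal X$, and call its $T$ points anchors. The open balls of radius $r/2$ around them are disjoint, and their union has diameter at most $l+r$. By the isodiametric inequality (a ball has the largest volume among sets of given diameter \cite[\S2.2]{eg}), $T\le(1+l/r)^d$. Hence
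\[
T+1\le(2+l/r)^d\le\big(4(1+s)\Lambda\big)^d .
\]
If $S\le s$, moving both arguments to their nearest anchors changes $g$ by at most $\varepsilon/2$. Apply Markov's inequality to $S^2$, and \eqref{eq:point} to the $T(T+1)/2$ unordered pairs of anchors:
\[
\PP\big(\sup|g|\ge\varepsilon\big)\le s^{-2}+T(T+1)e^{-\nu}
\le cB+\Big(\frac{1+s}2\Big)^{2d}\frac{B^{d+1}}{2(d+1)} .
\]
Finally, $\big(\frac{1+s}2\big)^2\le\frac{1+s^2}2\le\big(1+\frac1{2d}\big)/B$ and $\big(1+\frac1{2d}\big)^d<2$. So the right side is at most $cB+B/(d+1)=B$. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
\subsection{The additive constant}
Take $\phi=\cos$. The assumptions hold with $\kappa=\mu=M=1$ for every compact $\mathcal X$ in the unit ball. We have $k(\be_1,\be_1)<1$, whereas
\[
\hat k(\be_1,\be_1)=1-\frac cn\sum_{i,j}\frac{\sin^2(\bw_{ij}^\top\be_1)}{\rho_{ij}^2}
\]
is close to $1$ when all radii are large. So $\PP(|g(\be_1,\be_1)|\ge\varepsilon)>0$ for some $\varepsilon>0$. Now let $\mathcal X=\{\be_1,(1-l)\be_1\}$ and $l\to0$. If $a=0$, the right side of \eqref{eq:main} tends to zero, a contradiction.

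\subsection{The constant in the exponent}
Let $d\ge2$ and fix $\varepsilon\in(0,1)$. We build a rapidly oscillating $\phi$ for which distinct points have nearly independent features. Among many points, two then have strongly correlated features, as happens for the largest entry of a sample correlation matrix \cite{jiang}. We use the first $n$ rules of one infinite sequence and let $n\to\infty$, with $d$ and $\varepsilon$ fixed.

\paragraph{A model sum.}
Put $\alpha_{ij}=c(\bu_{ij}^\top\be_1)^2$, so that $\sum_j\alpha_{ij}=1$. Let $R_n=\sum_{i\le n}\sum_j\alpha_{ij}\xi_{ij}$, with independent uniform signs $\xi_{ij}$. By the strong law of large numbers, for almost every sequence of rules,
\[
\frac1n\log\E_\xi e^{\lambda R_n}\to K(\lambda):=\E\sum_j\log\cosh(\lambda\alpha_{1j})
\]
for all rational $\lambda$, and so for all real $\lambda$, since both sides are $1$-Lipschitz. The function $K$ is smooth, even and strictly convex, and $K'$ has range $(-1,1)$. From $\E(\bu_1^\top\be_1)^4=3/(d(d+2))$ we get $K''(0)=3d/((d+1)(d+2))$. Hence
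\begin{equation}\label{eq:rate}
I:=\sup_\lambda\big(\lambda\varepsilon-K(\lambda)\big)\in(0,\infty),
\qquad
\lim_{\varepsilon\to0}\frac I{\varepsilon^2}=\frac{(d+1)(d+2)}{6d}.
\end{equation}
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} states that when such a limit $K$ is finite and differentiable on $\R$, the variables $R_n/n$ obey a large deviation principle whose rate is the Legendre transform of $K$. This rate is continuous and increasing on $[0,1)$. So, for almost every sequence of rules,
\begin{equation}\label{eq:ld}
\PP_\xi\big(R_n\ge n\varepsilon+o(n)\big)=e^{-nI+o(n)}.
\end{equation}

\paragraph{The construction.}
Put $h=e^{-nI/(2(d-1))}$ and $\tau=h/n^3$. Let $\mathcal X$ be a maximal $h$-separated set of unit vectors within distance $1/n$ of $\be_1$. Its size is of order $(nh)^{-(d-1)}$, so it has $e^{nI+o(n)}$ two-element subsets, which we call pairs. Choose two $C^1$ functions on $\R$:
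\begin{itemize}
\item $b$ vanishes outside $(0,1)$, has $\int b=0$, $|b|\le1$ and $|b'|=O(n)$, and satisfies $|b|=1$ on $[0,1]$ outside a set of measure at most $1/n$;
\item $\omega$ is odd, with $0\le\omega'\le1$, $|\omega|\le2n$, and $\omega(t)=t$ for $|t|\le n$.
\end{itemize}
With independent uniform signs $\eta_0,\eta_1,\dots$, independent of the rules, define
\[
\zeta(t)=\sum_{m\ge0}\eta_m\,b(|t|/\tau-m),\qquad \psi=\omega\zeta,\qquad \phi=(1,\psi).
\]
Then $f_{\bx\by}(\bw)=1+\psi(\bw^\top\bx)\psi(\bw^\top\by)$ is even in $\bw$, and $|\psi(t)|\le|t|$. For every choice of signs the assumptions hold with $M=1$, $\kappa=O(n)$ and $\mu=O(n^2/\tau)$. Averaging \eqref{eq:main} over the signs and using $D\ge2n(d+1)$ gives
\begin{equation}\label{eq:upper}
\PP\big(\sup|g|\ge\varepsilon\big)
\le\exp\Big(n\Big[\frac{d}{d^2-1}\,I-\frac{2\varepsilon^2}C\Big]+o(n)\Big).
\end{equation}
We show that the left side is at least $e^{-o(n)}$.

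\paragraph{The kernel is close to $1$ off the diagonal.}
The primitive $\int_0^t\zeta$ is bounded by $\tau$, so integration by parts bounds $\int_0^t\psi$ by $4n\tau$. Let $\bx\ne\by$ lie in $\mathcal X$ and let $\bw\sim p$. Given $\bw^\top\by$, the variable $\bw^\top\bx$ is normal with standard deviation at least $h/2$. Its density therefore has total variation $O(1/h)$. A second integration by parts and $|\psi|\le2n$ give
\begin{equation}\label{eq:mean}
|k(\bx,\by)-1|=O(n^2\tau/h)=O(1/n).
\end{equation}

\paragraph{Few rules are bad.}
Fix $J\subset\mathcal X$ with at most four points. Call the numbers $|\bw_{ij}^\top\bx|$, for $j\le d+1$ and $\bx\in J$, the projections of rule $i$. The rule is \emph{bad} for $J$ if one of its projections exceeds $n$, lies in $\{|\zeta|<1\}$, or is within $\tau$ of another projection of the same or an earlier rule. This notion does not depend on the signs.

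Given the earlier rules, a rule is bad with probability at most some $q_n\to0$, uniformly in $J$ and in those rules. Indeed, for a unit vector $\bz$, by \eqref{eq:radial} the variable $\bw_{ij}^\top\bz$ has density $(t^2+d-1)e^{-t^2/2}/(d\sqrt{2\pi})$. So the first two events have probability $O(1/n)$. Two close projections of the same node require $|\bw_{ij}^\top(\bx\pm\bx')|\le\tau$ for one of the two signs, which has probability $O(\tau/h)$. For different nodes, condition on everything except $\rho_{ij}$, whose density is bounded. The probability is then at most $\E\min\{1,O(n\tau)/|\bu_{ij}^\top\bx|\}=o(1)$.

Put $\delta_n=|\log q_n|^{-1/2}\to0$. The probability of at least $\delta_nn$ bad rules is at most $2^nq_n^{\delta_nn}=2^ne^{-n/\delta_n}$, and there are $e^{O(n)}$ sets $J$. By Borel--Cantelli, almost surely, for all large $n$ every $J$ has fewer than $\delta_nn$ bad rules.

\paragraph{Second moment.}
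Fix a sequence of rules with this property and with \eqref{eq:ld}. Take two different pairs $\{\bx,\by\}$ and $\{\bx',\by'\}$, and let $J$ be their union. The projections of the good rules lie in distinct intervals $(m\tau,(m+1)\tau)$, so $\zeta$ assigns independent uniform signs to them. Over the good rules, the products
\[
\xi_{ij}=\zeta(\bw_{ij}^\top\bx)\,\zeta(\bw_{ij}^\top\by),\qquad
\xi'_{ij}=\zeta(\bw_{ij}^\top\bx')\,\zeta(\bw_{ij}^\top\by')
\]
are therefore independent uniform signs, even if the pairs share a point. Complete both arrays with fresh signs on the bad rules.

A good rule contributes $c\sum_j(\bu_{ij}^\top\bx)(\bu_{ij}^\top\by)\xi_{ij}$ to $n(\hat k(\bx,\by)-1)$. By Cauchy--Schwarz and \eqref{eq:frame}, this is within $2/n$ of $\sum_j\alpha_{ij}\xi_{ij}$, and any rule contributes at most $1$ in absolute value. Together with \eqref{eq:mean}, this puts $ng(\bx,\by)$ and $ng(\bx',\by')$ within $2\delta_nn+O(1)$ of two independent copies of $R_n$.

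By \eqref{eq:ld}, each pair has $g\ge\varepsilon$ with probability $e^{-nI+o(n)}$, and two different pairs both do with probability $e^{-2nI+o(n)}$, uniformly in the pairs. The number $N$ of pairs with $g\ge\varepsilon$ thus has $\E_\eta N=e^{o(n)}$ and $\E_\eta N^2=e^{o(n)}$. Hence
\[
\PP_\eta(N>0)\ge\frac{(\E_\eta N)^2}{\E_\eta N^2}=e^{-o(n)} .
\]
This holds for almost every sequence of rules, so by Fatou's lemma $e^{tn}\PP(N>0)\to\infty$ for every $t>0$. The bracket in \eqref{eq:upper} is therefore nonnegative. Dividing it by $\varepsilon^2$, letting $\varepsilon\to0$ and using \eqref{eq:rate}, we obtain
\[
\frac2C\le\frac{d+2}{6(d-1)},
\]
which is the claim. \qed

\end{document}
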